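# Tails of Random Matrix Elements without Exponential Moments: The Wishart Resolvent with Finite-Variance Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an $M\times N$ matrix with i.i.d. centered real or proper complex entries of variance $1/N$, where $M/N\to\alpha$. We prove a large deviation principle with speed $N$ for any fixed corner of $(I+\rho H^\dagger H)^{-1}$, jointly in $\rho>0$. No moment beyond the second is needed. We assume a regularity condition on the tail of a single entry, which admits bounded, Gaussian-type and heavy-tailed laws and cannot simply be dropped. The rate function comes from Gaussian matrices with finitely many non-Gaussian rows and columns. With no tail condition, we determine the outage exponent of the MMSE signal to interference and noise ratio (SINR) at all but countably many thresholds. It reduces to a one-dimensional minimization near the typical SINR for every law, and throughout the outage tail for Gaussian scale mixtures. For binary entries with $\alpha>1$ and large $\rho$ it has a phase transition.

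## 1. Introduction

Linear receivers in multi-antenna and spread-spectrum systems are judged by their SINR. For the minimum mean square error (MMSE) receiver, the SINR is determined by a diagonal element of the resolvent of $H^\dagger H$, where $H$ is the channel matrix. Its large-system limit does not depend on the law of the entries [2], and under moment conditions its fluctuations are Gaussian [3]. Outage is a rare event, about which these results say little.

Moustakas [1] computed the tails of this matrix element for complex Gaussian channels, using a Coulomb gas in which eigenvalues interact with eigenvector weights. The exponent is simple, and it stays analytic even when an eigenvalue leaves the bulk. Correlated Gaussian channels were treated in [4]. Gamboa, Nagel and Rouault [5, 6] proved large deviation principles (LDPs) for the whole system of weights in invariant ensembles. These calculations rely on Gaussian or invariant structure. Spreading codes, however, are discrete, and shadowed fading has heavy tails.

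Beyond invariant ensembles, much work concerns extreme eigenvalues. Fey, van der Hofstad and Klok [8] treated covariance matrices with a fixed or slowly growing number of users. For sub-Gaussian entries, Guionnet and Husson [9], Augeri, Guionnet and Husson [10], and Cook, Ducatez and Guionnet [11] studied the top eigenvalue, and the last two works exhibit a competition between delocalized and localized deviations. For stretched exponential tails, large entries take over and the speed changes [12].

In this paper we show that matrix elements of the resolvent keep a nontrivial LDP with speed $N$ for regular tails all the way down to finite variance. At this speed, the law of the entries matters only in a bounded number of rows and columns.

The main tool is a Lindeberg replacement (cf. [13]) for the probability *density* of a noisy iterative solver, which stays accurate on exponentially rare events. We combine it with three ideas from earlier work: block versions of the bidiagonal model [5–7], separation of scales by pigeonholing [11], and regularization of heavy-tailed matrices on a small block [14].

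*Outline:* Section 2 defines the model and states the results. Section 3 proves the LDP. Section 4 derives the outage exponent and the zero set of the heavy-tailed rate function. We conclude in Section 5.

## 2. Problem Statement

### 2.1 Channel model and MMSE receiver

Let $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$). An $\mathbb F$-valued variable $\xi$ is *standard* if $\mathbb E\xi=0$, $\mathbb E|\xi|^2=1$ and, in the complex case, $\mathbb E\xi^2=0$. We write $g$ for a standard Gaussian. The $M\times N$ matrix $H$ has i.i.d. entries $\xi/\sqrt N$, with $\xi$ standard and $M/N\to\alpha\in(0,\infty)$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

The MMSE SINR of the first stream is $\rho z_N$, where

$$\frac1{1+\rho z_N}=\left[(I+\rho H^\dagger H)^{-1}\right]_{11}.\tag{1}$$

The typical value $z_*$ of $z_N$ is given by the positive solution of $z_*=\alpha/(1+\rho t_*)$, $t_*=1/(1+\rho z_*)$.

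Fix $d\ge1$. Let $\mu_H$ be the matrix measure for which $\int f\,d\mu_H$ is the upper left $d\times d$ corner of $f(H^\dagger H)$. It lies in the compact space $\mathcal P$ of positive matrix measures on $[0,\infty]$ with total mass $I_d$, with the weak topology. The corner of the resolvent is a continuous function of $\mu_H$, and so is $z_N\in[0,\infty]$.

Our tail condition concerns a single entry.

**(T)** For some $c\in[0,\infty]$, the variables $\xi/\sqrt n$ satisfy the large deviation bounds with speed $n$ and rate $c|x|^2$, where $\infty\cdot0=0$.

Bounded laws have $c=\infty$. Any law with density $e^{-(c+o(1))|x|^2}$ at infinity satisfies (T). This includes Nakagami fading with uniform phase, and, with $c=0$, the Laplace, Student and Rayleigh–lognormal laws.

### 2.2 Chains

A *link* of type $(k,l)$ is a triple $(A,P,Q)$, where $A$ is $k\times l$, $P\ge0$ is $l\times l$, and $Q\ge0$ is $k\times k$. The link $(0,\alpha I,I)$ is called *typical*.

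A *chain* of type $(k,l)$, with $k\ge0$ and $l\ge d$, is a sequence of links of types $(k,l),(l,k),(k,l),\dots$, all but finitely many of them typical. We identify it with the bounded operator

$$J=\begin{pmatrix}A_0&Q_0^{1/2}&&\\P_0^{1/2}&A_1&Q_1^{1/2}&\\&P_1^{1/2}&A_2&\ddots\\&&\ddots&\ddots\end{pmatrix},$$

and define $\mu_J$ and $z(J)$ as for $H$.

Let $\zeta$ be a row of $l$ independent copies of $\xi$. For Hermitian $\Theta$ put

$$\Lambda_l(\Theta)=\ln\mathbb E e^{\zeta\Theta\zeta^\dagger},\qquad \Lambda_l^*(P)=\sup_\Theta\{\operatorname{tr}\Theta P-\Lambda_l(\Theta)\}.$$

For Gaussian entries $\Lambda_l^*=\frac\beta2\varphi$, where $\varphi(P)=\operatorname{tr}(P-I)-\ln\det P$. The *action* of a chain is

$$S_c(J)=c\|A_0\|_2^2+\alpha\Lambda_l^*(P_0/\alpha)+\Lambda_k^*(Q_0^T)+S'(J),$$

$$S'(J)=\frac\beta2\sum_{n\ge1}\left[\|A_n\|_2^2+\alpha\varphi(P_n/\alpha)+\varphi(Q_n)\right].$$

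Only the first link sees the law of $\xi$. With chains of all types allowed, define

$$I_c(\mu)=\sup_{O\ni\mu\text{ open}}\ \inf\{S_c(J):\mu_J\in O\}.$$

### 2.3 Main results

**Theorem 1.** Let $\xi$ be standard.

(a) Under (T), $\mu_H$ satisfies the LDP in $\mathcal P$ with speed $N$ and good rate function $I_c$.

(b) Without (T), the upper bound holds with $I_0$ and the lower bound holds with $I_\infty$.

(c) There is a sub-Gaussian law for which $\mu_H$ satisfies no LDP with speed $N$.

For outage events the two bounds in (b) meet. For a finite vector $w$ over $\mathbb F$, let $\ell_w$ be the Cramér transform of $|\xi_0+\sum_jw_j\xi_j|^2$. Put

$$F(t)=t-\ln t+\alpha\ln(1+\rho t)-\text{const},\qquad F(t_*)=0.$$

This function decreases on $(0,t_*)$ and increases afterwards. Define

$$\Psi(z)=\inf_{w,\ q\ge0,\ t>0}\left\{\alpha\ell_w(q)+\tfrac\beta2F(t):\ \frac{\alpha q}{1+\rho t}+\frac{\|w\|^2}\rho<z\right\},\tag{2}$$

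$$\Psi_0(z)=\inf_{t>0}\left\{\alpha\ell_0\!\left(\frac{z(1+\rho t)}\alpha\right)+\tfrac\beta2F(t)\right\}.\tag{3}$$

**Theorem 2.** Let $\xi$ be any standard variable and let $\rho>0$. At every continuity point $z>0$ of the monotone function $\Psi$,

$$\lim_{N\to\infty}\frac1N\ln\mathbb P(z_N\le z)=-\Psi(z).$$

Moreover:

(i) $\Psi=\Psi_0>0$ on some interval $(z_0,z_*)$.

(ii) If the characteristic function of $\xi$ is nonnegative, as for every Gaussian scale mixture, then $\Psi=\Psi_0$ on $(0,z_*)$.

(iii) If $\xi=\pm1$, $\alpha>1$ and $\rho$ is large, then $\Psi$ is not analytic on $(0,z_*)$.

For heavy tails many atypical measures are not exponentially rare. They can be listed explicitly.

**Theorem 3.** Let $d=1$ and let $\xi$ be standard. Then $I_0(\mu)=0$ if and only if, for some probability measure $\nu$ on $[0,\infty]$,

$$\int\frac{d\mu(x)}{1+\rho x}=\int\frac{d\nu(x)}{1+\rho z_*(\rho)(1+x/\alpha)}\qquad\text{for all }\rho>0.\tag{4}$$

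## 3. Technical Analysis

We use Cramér's theorem in its general finite-dimensional form: the lower bound on open sets and the upper bound on compact sets need no moment assumption [15, §6.1].

For a matrix $H$, let $\widehat H=\begin{pmatrix}0&H\\-H^\dagger&0\end{pmatrix}$. Its coordinates are the row indices and the column indices of $H$. Let $e_1,\dots,e_d$ correspond to the first $d$ columns. The matrix $m_\mu(\lambda)=\int\lambda(\lambda^2+x)^{-1}d\mu$ has entries $\langle e_i,(\lambda-\widehat H)^{-1}e_j\rangle$ when $\mu=\mu_H$. We metrize $\mathcal P$ by

$$\operatorname{dist}(\mu,\nu)=\max_{i,j}\ \max_{1\le\lambda\le2}|m_\mu(\lambda)_{ij}-m_\nu(\lambda)_{ij}|.$$

Fix a small $\epsilon$ and a large $L$. The *test vectors* of $H$ are the vectors $x=(\lambda-\widehat H)^{-1}e_j$, with $j\le d$ and $\lambda$ in a fixed $\epsilon$-net of $[1,2]$. Since $\|(\lambda-\widehat H)^{-1}\|\le1/\lambda$, the resolvent identity gives

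$$\operatorname{dist}(\mu_H,\mu_{H'})\le\min\Big\{\|H-H'\|,\ 2\epsilon+\max_x\|(\widehat H-\widehat H')x\|\Big\}.\tag{5}$$

Let $\mathcal B(\delta)$ be the closed ball of radius $\delta$ around a fixed $\mu$. Constants $C$ depend only on $\alpha$. We write $a_N\preceq b_N$ if $a_N\le e^{C\epsilon N}(b_N+e^{-LN})$ for large $N$. Since $\mathcal P$ is compact, it suffices to estimate the probabilities of small balls.

### 3.1 Matrices with a Gaussian interior

**Lemma 1.** Let $H=\begin{pmatrix}A&B\\B'&G\end{pmatrix}$, where $A$ is $k\times l$ and $G$ has i.i.d. entries $g/\sqrt N$, independent of the other blocks. Fix $p$.

There are unitary changes of row and column bases, not depending on $A$ and preserving $\mu_H$, after which $H$ begins with $p$ links. The first is $(A,B'^\dagger B',BB^\dagger)$. The others are independent of it and satisfy the LDP with the corresponding terms of $S'$ as rate.

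If these links have $\|P_n\|,\|Q_n\|\le R^2$, then every chain $J$ beginning with them satisfies $\operatorname{dist}(\mu_H,\mu_J)\le R\sqrt{2/p}$.

*Proof.* Rotate $B'$ to $\binom{P^{1/2}}0$ and $B$ to $(Q^{1/2},0)$. The rotated $G$ is again Gaussian and independent of the other blocks. Split it after $l$ rows and $k$ columns, and repeat. Cramér's theorem gives the rate.

Write $x=(\lambda-\widehat J)^{-1}e_j$ in blocks $x_0,x_1,\dots$. Some $n<p$ has $\|x_n\|^2+\|x_{n+1}\|^2\le2/p$. Truncated after block $n$, the vector $x$ solves the resolvent equation of the rotated $H$ with error at most $R\sqrt{2/p}$. ∎

The same proof applies with $e_j$ replaced by a unit vector in the first row block.

### 3.2 Replacing entries by Gaussians

In this subsection $\xi$ is standard and sub-Gaussian. Call a matrix $X$ *mixed* if its entries are independent and each is distributed as $\xi$, $g$ or $0$. The usual net argument gives $\mathbb Ee^{a\|X\|^2}\le e^{C'N}$ for some $a>0$ and $C'$, uniformly over mixed matrices.

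For deterministic vectors $x^1,y^1,\dots,x^p,y^p\in\mathbb F^{M+N}$ and $\kappa>0$, put

$$Z(X)=\mathbb E\exp\Big(-\kappa\sum_t\|\sqrt N y^t-\widehat Xx^t\|^2\Big).$$

Choose weights with $w_i^2\ge N^{-1}+\sum_t(|x_i^t|^2+|y_i^t|^2)$ for all $M+N$ indices, and with $\sum_iw_i^2\le\Gamma$.

**Lemma 2.** Let $X'$ be obtained from a mixed $X$ by replacing some entries of law $\xi$ with Gaussians. Suppose that $\sqrt Nw_iw_j\le\omega$ at each replaced position $(i,j)$. If $\omega\le1/C'$, then

$$|\ln Z(X)-\ln Z(X')|\le C'\omega N.$$

Here and in the proof, $C'$ and $a>0$ depend only on $\xi,\alpha,\kappa,p,\Gamma$.

*Proof.* Let $r_i\in\mathbb F^p$ collect the $i$-th coordinates of the residuals $\sqrt Ny^t-\widehat Xx^t$, and let $x_i=(x_i^t)_t$. Write $\langle\cdot\rangle$ for the law of $X$ tilted by $e^{-\kappa\sum|r_i|^2}$.

*Step 1: residuals are controlled by the weights.* We claim that for every mixed $X$,

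$$\left\langle\exp\big(\kappa|r_i|^2/(Nw_i^2)\big)\right\rangle\le C'.\tag{6}$$

Let $i$ be a row index; columns are treated alike. Let $\langle\cdot\rangle_i$ be the tilted law with the term $|r_i|^2$ omitted. By Jensen's inequality,

$$\langle e^{\kappa|r_i|^2}\rangle=1/\langle e^{-\kappa|r_i|^2}\rangle_i\le e^{\kappa\langle|r_i|^2\rangle_i}.\tag{7}$$

Since $\mathbb E\sum|r_j|^2\le C'N$, the normalization of $\langle\cdot\rangle_i$ is at least $e^{-C'N}$. Hence $\langle e^{a\|X\|^2}\rangle_i\le e^{C'N}$ and $\langle\|X\|^2\rangle_i\le C'N$.

For a column index $j$, write $r_j=r_j'+\bar X_{ij}x_i$, where $r_j'$ does not involve row $i$. Then $U=\sum_j|r_j'|^2\le C'(N+\|X\|^2)$, so $\langle U\rangle_i\le C'N$.

Given the other rows, $\langle\cdot\rangle_i$ tilts row $i$ by $e^\Phi$, where $\Phi=-\kappa\sum_j(|r_j|^2-|r_j'|^2)$ and the sum is over columns. Under the untilted law of that row,

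$$\mathbb Ee^\Phi\ge e^{-\kappa Nw_i^2},\qquad \mathbb Ee^{2\Phi}\le e^{C'w_i^2U},\qquad \mathbb Ee^{2a|Y|^2}\le4,$$

where $Y=\sum_jX_{ij}x_j$. The first bound is Jensen's inequality and the other two follow from sub-Gaussianity.

By Cauchy–Schwarz, the conditional tilted mean of $e^{a|Y|^2}$ is at most $2e^{C'w_i^2(N+U)}$. Apply Jensen's inequality conditionally and then average. This gives $\langle|Y|^2\rangle_i\le C'Nw_i^2$, and therefore $\langle|r_i|^2\rangle_i\le C'Nw_i^2$. Since $Nw_i^2\ge1$, (7) implies (6).

*Step 2: one replacement.* Put $\omega_{ij}=\sqrt Nw_iw_j$, which is at least $w_i$ and $w_j$. Let $Z^0$, $r^0$ and $\langle\cdot\rangle^0$ refer to the mixed matrix with entry $(i,j)$ set to zero. Giving this entry the value $u$ multiplies the integrand by $e^{\Re(\bar hu)-b|u|^2}$, where

$$0\le b\le2\kappa\omega_{ij}^2,\qquad |h|\le2\kappa\omega_{ij}W,\qquad W=\frac{|r_i^0|}{\sqrt Nw_i}+\frac{|r_j^0|}{\sqrt Nw_j}.$$

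For $u=\xi$ and for $u=g$, Taylor's formula gives

$$\mathbb E_ue^{\Re(\bar hu)-b|u|^2}=1+\frac{|h|^2}{2\beta}-b+O\Big((|h|+\sqrt b)^3e^{C'|h|^2}\Big).$$

By (6), $W$ is sub-Gaussian under $\langle\cdot\rangle^0$. For small $\omega$, the two ratios $Z/Z^0$ are therefore $1+O(\omega_{ij}^2)$ and differ by $O(\omega_{ij}^3)$. Replace the entries one at a time and use $\sum\omega_{ij}^3\le\omega N\Gamma^2$. ∎

We now express $\mu_H$ through vectors whose density has the form $Z$. Let $H=D+X/\sqrt N$, with $X$ mixed and $D$ an *arbitrary* deterministic matrix.

Choose $R\ge1$ so that $\|X\|$, and the norm of a standard Gaussian vector in $\mathbb F^{M+N}$, exceed $R\sqrt N$ with probability at most $e^{-(L+1)N}$. By analyticity and compactness, there are $\delta_0>0$ and finitely many points $\lambda\ge2R$ with the following property: if $m_\mu$ and $m_\nu$ agree within $2\delta_0$ at these points, then $\operatorname{dist}(\mu,\nu)\le\epsilon$.

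For each such $\lambda$ and each $j\le d$, run

$$y^0=0,\qquad x^t=(\lambda-\widehat D)^{-1}(e_j+y^{t-1}),\qquad y^t=\frac{\widehat Xx^t+\sigma g^t}{\sqrt N},\qquad 1\le t\le T,\tag{8}$$

with independent standard Gaussian vectors $g^t$ and $\sigma\le1$. When the norm bounds hold, the iteration contracts by a factor $1/2$. Then

$$\|x^T-(\lambda-\widehat H)^{-1}e_j\|\le2^{1-T}+\sigma,\qquad\|y^t\|\le4R.$$

Choose $T$ and $\sigma$ with $2^{1-T}+\sigma\le\delta_0$.

Let $y$ collect the outputs of all runs. The inputs $x^t$ are functions of $y$ and $D$ alone. Let $\mathcal Y(\delta)$ be the set of $y$ for which all $\|y^t\|\le4R$ and the vectors $x^T$ reproduce, within $\delta_0$, the values $m_\nu(\lambda)$ of some $\nu\in\mathcal B(\delta)$. Outside an event of probability $e^{-LN}$,

$$\mu_H\in\mathcal B(\delta)\ \Longrightarrow\ y\in\mathcal Y(\delta)\ \Longrightarrow\ \mu_H\in\mathcal B(\delta+\epsilon).\tag{9}$$

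The density of $y$ is a fixed multiple of $Z(X)$, with $\kappa=\beta/(2\sigma^2)$. On $\mathcal Y(\delta)$, Lemma 2 applies with constants independent of $D$.

A *frame* $\mathcal F$ consists of $k$ rows and $k$ columns, including the first $d$ columns, together with an $s\times s$ block whose rows and columns contain these. Here $s=\lfloor\tau N/k\rfloor$. Let $H_{\mathcal F}$ be $H$ with all $\xi$-entries of $X$ outside the frame replaced by Gaussians. For small $\tau$, there are at most $e^{\epsilon N}$ frames with bounded $k$.

**Lemma 3.** For every sufficiently small $\tau$ there is $k_0$ such that, uniformly in $D$ and in the mixed matrix $X$,

$$\mathbb P(\mu_H\in\mathcal B(\delta))\preceq\sum_{\mathcal F:\ k\le k_0}\mathbb P(\mu_{H_{\mathcal F}}\in\mathcal B(\delta+\epsilon)).$$

*Proof.* Fix $y\in\mathcal Y(\delta)$. Raise the weights of the first $d$ columns to the largest weight, and order all weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. Let $k$ run through $n$ consecutive powers of two, all at least $d$. Comparison with dyadic sums gives

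$$\sum_k\big(kw_{(k)}^2+sw_{(s)}^2\big)\le4\Gamma.$$

So some $k$ satisfies $\sqrt Nw_{(k)}w_{(s)}\le3\Gamma/(n\sqrt\tau)$.

Assign to $y$ the frame formed from the heaviest rows and columns. Every position outside it has $w_iw_j\le w_{(k)}w_{(s)}$. For large $n$, Lemma 2 shows that the density at $y$ for $H$ is at most $e^{\epsilon N}$ times that for $H_{\mathcal F}$. Integrate over $y$ and use (9) for both matrices. ∎

### 3.3 Truncation

We return to an arbitrary standard $\xi$.

**Lemma 4.** For each $\theta>0$ one can write $\xi=\xi^{\rm b}+\Delta$, with $\xi^{\rm b}$ bounded, $\mathbb E[\Delta\mid\xi^{\rm b}]=0$ and $\mathbb E[|\Delta|^2\mid\xi^{\rm b}]\le\theta$ almost surely.

*Proof.* Put $\tilde\xi=\xi$ if $|\xi|\le K$. Otherwise draw $\tilde\xi$ independently from the law of $\xi$ conditioned on $|\xi|\le K$. Then $\tilde\xi$ is independent of $\xi1_{|\xi|>K}$, and $\xi^{\rm b}=\mathbb E[\xi\mid\tilde\xi]$ is an invertible affine function of $\tilde\xi$. The conditional variance is at most

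$$\mathbb E[|\xi-\tilde\xi|^2\mid\tilde\xi]\le4\,\mathbb E[|\xi|^2;|\xi|>K],$$

which is small for large $K$. ∎

Let $g_\theta$ be an independent centered Gaussian with the same real covariance as $\Delta$. Then $\xi'=\xi^{\rm b}+g_\theta$ is standard and sub-Gaussian, and $\mathbb E|\xi-\xi'|^2\le2\theta$.

**Lemma 5.** Given $\eta,\epsilon,L>0$, there is $\theta>0$ with the following property. Let $Y$ be $M\times N$ with i.i.d. centered entries of variance at most $2\theta$. For large $N$, with probability at least $1-e^{-LN}$, zeroing some block of side at most $\eta N$ leaves a matrix of norm at most $\epsilon\sqrt N$.

*Proof.* Fixed factors in $\eta,\epsilon,L$ are immaterial, so take $Y$ real and $n\times n$. It suffices to obtain the bound by deleting $\eta n$ whole columns. Doing the same with rows, and zeroing only the intersection, doubles the bound.

Suppose first that the entries are symmetric. Write $Y_{ij}=\pm f(U_{ij})^{1/2}$, with independent fair signs, independent uniform $U_{ij}$, and $f$ nonincreasing with $\int_0^1f\le2\theta$.

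Fix a large $b$. Let $\nu_i$ be the largest $j$ for which the $j$-th smallest $U$ in row $i$ is below $j/(bn)$, or $0$ if there is none. Then

$$\mathbb P(\nu_i=j)\le\binom nj\Big(\frac j{bn}\Big)^j\le(e/b)^j.$$

Hence $\mathbb E(b/2e)^{\nu_i}\le2$. For $b$ large in terms of $\eta$ and $L$, we get $\sum\nu_i\le\eta n$ outside probability $e^{-Ln}$.

Zero the $\nu_i$ entries of row $i$ with the smallest $U$, and call the result $\tilde Y$. Each of its rows has squared norm at most $\sum_jf(j/(bn))\le2b\theta n$. The signs are still independent, so a Chernoff bound and a union bound give

$$\max_{x\in\{\pm1\}^n}\|\tilde Yx\|^2\le8b\theta(L+2)n^2$$

outside probability $e^{-Ln}$.

The Grothendieck–Pietsch theorem [16, Prop. 15.11] says that one can delete $\eta n$ columns so that the remaining norm is at most $2(\eta n)^{-1/2}\max_x\|\tilde Yx\|$. Delete also the columns containing zeroed entries, and take $\theta$ small.

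In general, let $Y'$ be an independent copy of $Y$. Rebrova and Vershynin [14] prove that, with probability tending to one, zeroing an $\eta n\times\eta n$ block of $Y'$ leaves norm at most $C(\eta)\sqrt{\theta n}$. If $Y'$ and $Y-Y'$ both have the required property, then so does $Y$, with doubled parameters. So $Y$ fails with at most twice the failure probability of the symmetric matrix $Y-Y'$. ∎

### 3.4 The lower bound

Let $J$ have type $(k,l)$ and $S_c(J)<\infty$. Assume (T), or assume $A_0=0$. Center the balls at $\mu_J$ and take $L>S'(J)+1$. By convexity, we may perturb $J$ so that $P_0,Q_0>0$ without increasing its action.

**The border.** Let $D=\begin{pmatrix}A&B\\B'&0\end{pmatrix}$ consist of the first $k$ rows and $l$ columns of $H$. Require its link to lie in a small neighborhood of $(A_0,P_0,Q_0)$, and the entries of $B,B'$ to have modulus at most $K/\sqrt N$. For large $K$, this has probability at least

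$$\exp\big(-N[S_c(J)-S'(J)+C\epsilon]\big).$$

For $A$ this follows from (T), and it is trivial if $A_0=0$. For $B'$, choose a fixed number of rows that nearly attains Cramér's lower bound for a convex neighborhood. Then choose $K$ so that bounding the entries hardly changes this probability, and concatenate independent groups of rows. The same argument applies to $B$.

Fix such a $D$. The following estimates are uniform in it.

**Gaussian interior.** If the remaining entries are Gaussian, Lemma 1 and (9) give $\mathbb P(y\in\mathcal Y(2\epsilon))\ge e^{-N(S'(J)+\epsilon)}$.

The law of $y$ and the set $\mathcal Y(2\epsilon)$ are invariant under rotations of the interior coordinates that fix the ranges of $B'$ and $B^\dagger$ pointwise. Conditionally on this event, the interior row part of $y^t$ is therefore $B'v$ plus a bounded vector with uniformly distributed direction orthogonal to the range of $B'$. The vector $v$ is bounded because $B'^\dagger B'$ is bounded below. The column part has the same form.

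So, with conditional probability tending to one, all interior coordinates of $y^t$ are $O(\ln N/\sqrt N)$. The same holds for $x^t$, since $\lambda x^t=e_j+y^{t-1}+\widehat Dx^t$. Lemma 2 now applies with $\omega\to0$. With interior entries $\xi'$, we obtain $\mu_H\in\mathcal B(3\epsilon)$ with probability at least $e^{-N(S'(J)+2\epsilon)}$.

**True interior.** For small $\theta$, the matrix with entries $g_\theta/\sqrt N$ has norm at most $\epsilon$ outside probability $e^{-LN}$. We may thus replace $\xi'$ by $\xi^{\rm b}$.

Condition on the resulting matrix and add the matrix $Y$ with entries $\Delta/\sqrt N$. By Lemma 4, each test vector satisfies $\mathbb E\|\widehat Yx\|^2\le C\theta$. For small $\theta$, (5) shows that the measure moves by at most $3\epsilon$ with conditional probability at least $1/2$. Averaging over $D$,

$$\mathbb P(\mu_H\in\mathcal B(7\epsilon))\ge e^{-N(S_c(J)+C\epsilon)}.$$

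This proves the lower bounds in Theorem 1(a) and (b).

### 3.5 Building Gaussian columns from true columns

The upper bound will produce borders with some Gaussian columns. We show here how to remove them. Let $\Lambda_{k,l}$ be defined like $\Lambda_l$, but for the row $(\xi_1,\dots,\xi_k,g_{k+1},\dots,g_l)$.

If (T) holds with $c>0$, then $\xi$ is sub-Gaussian. In that case let $\chi$ be its Cramér transform and put $c_*=\inf_{x\ne0}\chi(x)/|x|^2\in(0,\infty)$. By duality,

$$\ln\mathbb Ee^{\Re(\bar u\xi)}\le|u|^2/(4c_*).\tag{10}$$

We also use a standard consequence of convex duality.

$(*)$ For any matrix $V$, the conjugate of $\Theta\mapsto\Lambda_l(V\Theta V^\dagger)$ is the lower semicontinuous hull of $P'\mapsto\inf\{\Lambda_l^*(P):V^\dagger PV=P'\}$.

**Lemma 6.** Let $a,\delta>0$ and $P\ge0$. Let $A'=0$, or, under (T) with $c>0$, let $A'$ have rows $x=(x',x'')\in\mathbb F^k\oplus\mathbb F^{l-k}$, each $x''$ with at most one nonzero entry. Suppose

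$$s_0=a\Lambda_{k,l}^*(P/a)+\sum_{x\neq 0}\big(c|x'|^2+c_*|x''|^2\big)<\infty.$$

Then there are a real isometry $V:\mathbb F^l\to\mathbb F^{l'}$ fixing the first $k$ basis vectors, and $\tilde P\ge0$ commuting with $VV^\dagger$, such that

$$\|V^\dagger\tilde PV-P-A'^\dagger A'\|_2\le2\delta,\qquad a\Lambda_{l'}^*(\tilde P/a)\le s_0+\delta.$$

*Proof.* Let $V_n$ spread each of the last $l-k$ coordinates evenly over its own group of $n$ coordinates, so that $l'=k+(l-k)n$. Put $f_n(\Theta)=a\Lambda_{l'}(V_n\Theta V_n^\dagger)$.

Suppose $\Theta_n\to\Theta$. The central limit theorem and Fatou's lemma give $\liminf f_n(\Theta_n)\ge a\Lambda_{k,l}(\Theta)$.

If this lower limit is finite and $A'\ne0$, we obtain more. The coordinates of $\zeta V_n/\sqrt n$ are the variables $\xi_j/\sqrt n$ and the group means. Their large deviation lower bounds force

$$x\Theta x^\dagger\le c|x'|^2+\sum_j\chi(x_j'')\qquad\text{for every }x.$$

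Apply this to all scalar multiples of a row $x$ of $A'$ and optimize. We get $x\Theta x^\dagger\le c|x'|^2+c_*|x''|^2$.

In either case, the concave functions

$$\phi_n(\Theta)=\operatorname{tr}\Theta(P+A'^\dagger A')-\delta\|\Theta\|_2-f_n(\Theta)$$

satisfy $\limsup\phi_n(\Theta_n)\le s_0-\delta\|\Theta\|_2$. They vanish at $0$ and are eventually negative on a large sphere, hence also outside it. So $\limsup_n\sup\phi_n\le s_0$.

By the minimax theorem, $\sup\phi_n$ is the minimum of $f_n^*$ on the $\delta$-ball around $P+A'^\dagger A'$. Now $(*)$ supplies $\tilde P$ with the two stated bounds.

Finally, average $\tilde P$ over permutations within the groups. This preserves $V_n^\dagger\tilde PV_n$ and does not increase the convex cost. The average commutes with these permutations, hence with their mean $V_nV_n^\dagger$. ∎

Suppose a chain has $P_0=P+A'^\dagger A'$, and $k\ge d$. Use $V$ to write $\tilde P=P'\oplus P''$. Replace $P_0$ by $P'$, and take the direct sum with the chain of type $(0,l'-l)$ whose first link is $P''$ and whose other links are typical.

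The new chain has $P_0=\tilde P$ and the same $\|A_0\|_2$, $Q_0$ and $S'$. By (5), its measure is arbitrarily close to the old one. The same operation applies to $Q_0$.

### 3.6 Upper bound with $c=0$

For every standard $\xi$, we prove the following with $c=0$:

$$\mathbb P(\mu_H\in\mathcal B(\epsilon))\preceq\exp\big(-N\inf\{S_c(J):\mu_J\in\mathcal B(C\epsilon)\}\big).\tag{11}$$

Letting $L\to\infty$ and $\epsilon\to0$ then gives the upper bound.

Let $H^{(k)}$ have entries $\xi/\sqrt N$ in its first $k$ rows and columns and $g/\sqrt N$ elsewhere. Let $H^{(k)}[A]$ be this matrix with its upper left corner overwritten by $A$.

Choose $R$ to bound the norm of a Gaussian $H$ outside probability $e^{-LN}$. Then choose $\eta$ small in terms of $\epsilon,L,d,\alpha$, and finally choose $\theta$ from Lemma 5.

*Step 1: a Gaussian interior.* Couple $H$ entrywise with the matrix $H'$ built from $\xi'$. By Lemma 5, outside probability $e^{-LN}$, $H$ is within $\epsilon$ of a matrix equal to $H$ on a block of side $\eta N$ and to $H'$ elsewhere. There are at most $e^{\epsilon N}$ such blocks.

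For each block, condition on its entries, call this part $D$, and apply Lemma 3 to $\xi'$ with $\tau\le\eta$. Outside a block of side $2\eta N$, the result has $\xi'$-entries in $k\le k_0$ rows and columns and Gaussian entries elsewhere. A second use of Lemma 5 restores $\xi$ in these rows and columns, at the price of one more block and an error $2\epsilon$.

After a union bound and a permutation,

$$\mathbb P(\mu_H\in\mathcal B(\epsilon))\preceq\max_{d\le k\le k_0}\mathbb P(\mathcal E_k).$$

Here, with $s=\lfloor3\eta N\rfloor$, the event $\mathcal E_k$ says:

- some $s\times s$ matrix $D$ gives $\mu_{H^{(k)}[D]}\in\mathcal B(C\epsilon)$;
- outside this corner, the Gaussian part of $H^{(k)}$ has norm at most $2R$;
- outside this corner, the whole matrix has norm at most a constant $R'$, which may depend on $\xi'$.

*Step 2: a corner of bounded size.* Let $r=r(d,\epsilon)$ be the number of test vectors $x$ of $H^{(k)}[D]$. In the row coordinates $k+1,\dots,s$, choose a subspace $\mathcal U$ of dimension $2r$ containing the corresponding parts of all $x$ and $\widehat Dx$. Choose $\mathcal V$ likewise in the column coordinates.

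Compress $D$ to $(\mathbb F^k\oplus\mathcal U)\times(\mathbb F^k\oplus\mathcal V)$. This leaves each $\widehat Dx$ unchanged, so by (5) the measure moves by at most $2\epsilon$.

Unitaries within $\epsilon/R$ of the identity carry $\mathcal U$ and $\mathcal V$ to members of a fixed net. The logarithm of its size is at most $s$ times a constant depending on $\epsilon,R,r$. It is thus at most $\epsilon N$, by the choice of $\eta$.

Rotating the whole matrix by these unitaries preserves the measure. Rotating only the corner differs from this in Gaussian blocks, by at most $C\epsilon$ in norm. No bound on $D$ is needed.

Take a union bound over the net, and use Gaussian invariance to make $\mathcal U,\mathcal V$ coordinate subspaces. The corner is now supported in its first $l=k+2r$ rows and columns.

Fill the rest of the $s\times s$ corner with independent entries distributed as in $H^{(k)}$. They have norm at most $C\sqrt\eta\le\epsilon$ with probability at least $1/2$. For the $k$ non-Gaussian rows and columns this follows from the law of large numbers. Thus

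$$\mathbb P(\mathcal E_k)\preceq\mathbb P\Big(\exists A\in\mathbb F^{l\times l}:\ \mu_{H^{(k)}[A]}\in\mathcal B(C\epsilon),\ \ \|H^{(k)}[0_{l\times l}]\|\le R'+1\Big).$$

*Step 3: a chain.* Apply Lemma 1 with type $(l,l)$ and $p$ large. On the last event, $P_0$, $Q_0$ and the next $p-1$ links lie in a bounded set. For each point of its closure, some $A$ completes these data to a chain with measure in $\mathcal B(C\epsilon)$. This uses the fact that (5) and Lemma 1 are uniform in $A$.

By Cramér's upper bound on compact sets, the exponent is at least the infimum, over such chains, of

$$\alpha\Lambda_{k,l}^*(P_0/\alpha)+\Lambda_{k,l}^*(Q_0^T)+S'(J).$$

Apply Lemma 6 with $A'=0$ to both $P_0$ and $Q_0$. This proves (11) with $c=0$.

### 3.7 Upper bound with $c>0$

Assume (T) with $c>0$. No truncation is needed, but the corner now has a cost. Lemma 3 reduces the problem to a matrix with $\xi$-entries in the first $k$ rows and columns and in the $s\times s$ corner $D$, where $ks\le\tau N$. Its other entries are Gaussian. The parameter $\tau$ is chosen after the parameters $r$, $\delta$, $c'$ below.

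Write $D=D^\times+D^\circ$, where $D^\times$ is the part in the first $k$ rows and columns. Put

$$\operatorname{cost}(A)=c\|A^\times\|_2^2+c_*\|A^\circ\|_2^2.$$

**The inner part.** Outside probability $e^{-LN}$ we have $\|D^\circ\|\le R$, with $R$ depending only on $\xi,\alpha,L$. Let $D_r$ be the best rank-$r$ approximation of $D^\circ$.

The matrices of rank at most $r$ and norm at most $R$ have a $\delta$-net for $\|\cdot\|_2$ of size $e^{C(r,R,\delta)s}$. If $A^\circ$ is in this net and $\|D_r-A^\circ\|_2\le\delta$, then

$$\Re\operatorname{tr}(A^{\circ\dagger}D^\circ)\ge\|A^\circ\|_2^2-4R\sqrt r\,\delta.$$

By (10), for small $\delta$ this has probability at most $e^{-N(c_*\|A^\circ\|_2^2-\epsilon)}$.

We may discard net points with $c_*\|A^\circ\|_2^2>L$. For the others, $\|D^\circ-D_r\|\le\|D_r\|_2/\sqrt r\le\epsilon$, provided $r$ was chosen large in terms of $\epsilon,L,c_*$.

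**The border part.** The matrix $D^\times$ has at most $2\tau N$ entries. For $0<c'<c$,

$$\mathbb P(\|D^\times\|_2^2\ge u)\le\exp\big(-c'uN+2\tau N\ln\mathbb Ee^{c'|\xi|^2}\big).$$

If $c=\infty$, this gives $\|D^\times\|_2\le\epsilon$ outside probability $e^{-LN}$, and we take $A^\times=0$.

If $c<\infty$, take $c'$ close to $c$. We may restrict to the ball $c\|D^\times\|_2^2\le L$, which has a $\delta$-net of size $e^{O(\tau N)}$. The neighborhood of a net point $A^\times$ has probability at most $e^{-N(c\|A^\times\|_2^2-\epsilon)}$.

**Assembly.** For small $\tau$ both nets have at most $e^{\epsilon N}$ points. The two parts of $D$ and the rest of the matrix are independent. So we may replace $D$ by a deterministic $A$ of cost at most $2L$, gaining the factor $e^{-N\operatorname{cost}(A)}$.

Rotations of the coordinates $k+1,\dots,s$ preserve the cost and the law outside the corner. Use them to make $A^\circ$ diagonal and to support $A$ in its first $l=2k+r$ rows and columns. Fill the rest of the corner as in Section 3.6. Such $A$ form a compact set on which the cost is continuous, so we may round to a finite set independent of $N$. Hence

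$$\mathbb P(\mu_H\in\mathcal B(\epsilon))\preceq\max_{k,A}\ e^{-N\operatorname{cost}(A)}\,\mathbb P\big(\mu_{H^{(k)}[A]}\in\mathcal B(C\epsilon)\big).$$

Let $A_0$ consist of the first $k$ rows of $A$, and $A'$ of the others. Restrict to bounded operator norm, at a cost $e^{-LN}$, and apply Lemma 1 with type $(k,l)$. The first link is $(A_0,P+A'^\dagger A',Q)$, where $(P,Q)$ has rate $\alpha\Lambda_{k,l}^*(P/\alpha)+\Lambda_k^*(Q^T)$.

Since $A^\circ$ is diagonal, Lemma 6 applies to $A'$. The sum over its rows in that lemma equals $\operatorname{cost}(A)-c\|A_0\|_2^2$. The lemma therefore gives a chain whose action $S_c$ exceeds the total exponent by an arbitrarily small amount. This proves (11) and completes Theorem 1(a) and (b). ∎

### 3.8 An irregular tail

For (c) it suffices to take $d=1$. Let $\xi$ be real and symmetric, with an atom at $0$. Outside a bounded set, let its law consist of atoms of mass $e^{-t_j^2}$ at $\pm t_j$, where $t_j=j!$.

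When $N=t_j^2$, with probability at least $e^{-C'N}$ we have $H_{11}=1$ and zeros elsewhere in the first row and column. Then $\mu_H=\delta_1$.

When $N=jt_j^2$, all entries of $H$ are $o(1)$ outside a superexponentially unlikely event. Suppose $\|H\|\le R$ and $\mu_H$ is close enough to $\delta_1$. Its first two moments then show that the columns satisfy $\|h_1\|\approx1$ and $\sum_{i>1}\langle h_1,h_i\rangle^2\le\delta$.

Given $h_1$, the variables $\sqrt N\langle h_1,h_i\rangle$ are independent and, by Lindeberg's theorem, nearly Gaussian. At least half of them must be $O(\sqrt\delta)$, which has probability at most $(C\delta)^{N/5}$.

So the rate at $\delta_1$ is finite along one subsequence and infinite along another. ∎

## 4. Outage Exponent and Explicit Formulas

In this section $d=1$.

### 4.1 The Gaussian links

Let $J'$ be a chain $J$ with its first link removed, and let $u$ be a unit vector in the first row block of $J'$. Define $t$ by $\langle u,(I+\rho J'J'^\dagger)^{-1}u\rangle=1/(1+\rho t)$. We claim that

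$$S'(J)\ge\tfrac\beta2F(t),\tag{12}$$

and that for every $t>0$, chains of type $(0,1)$ come arbitrarily close to equality.

Let $E_0(z)=z-\alpha\ln z+\ln(1+\rho z)-\text{const}$, with $E_0(z_*)=0$. This is the exponent of [1]. Direct expansion gives

$$\varphi\big(t(1+\rho z)\big)-\alpha\varphi\big(z(1+\rho t)/\alpha\big)=F(t)-E_0(z).\tag{13}$$

For type $(0,1)$, the operator $J'$ is bidiagonal with squared entries $b_0,a_0,b_1,a_1,\dots$. Schur complements give $t=t_0$, where

$$t_n=\frac{b_n}{1+\rho z_n},\qquad z_n=\frac{a_n}{1+\rho t_{n+1}},$$

and $t_n=t_*$ for large $n$. By (13),

$$\varphi(b_n)\ge F(t_n)-E_0(z_n),\qquad \alpha\varphi(a_n/\alpha)\ge E_0(z_n)-F(t_{n+1}).$$

Summing proves (12). Equality holds termwise when $z_n=\alpha/(1+\rho t_n)$ and $t_{n+1}=1/(1+\rho z_n)$. This recursion converges to $(z_*,t_*)$, so stopping it late gives near equality.

For a general type, apply Lemma 1 in two ways to a Gaussian matrix and a fixed unit vector in its row space. The block reduction shows that values near $t$ have exponent at most $S'(J)$. The scalar reduction shows that this exponent is at least $\frac\beta2F(t)$. This proves (12).

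### 4.2 Proof of Theorem 2

By (1) and a Schur complement,

$$z(J)=\min\big\{\|Jv\|^2+(\|v\|^2-1)/\rho:\ \langle e_1,v\rangle=1\big\}.$$

Let $v_0=(1,w)$ be the first block of the minimizer, and put $\alpha q=v_0^\dagger P_0v_0$. Drop the first block of $Jv$ and minimize over the remaining blocks of $v$. This gives

$$z(J)\ge\frac{\alpha q}{1+\rho t}+\frac{\|w\|^2}\rho,$$

with $t$ as in Section 4.1 for the direction $P_0^{1/2}v_0$. If that vector vanishes, take $t=t_*$. Since $\Lambda_l^*(P_0/\alpha)\ge\ell_w(q)$, (12) shows that $z(J)<z$ implies $S_0(J)\ge\Psi(z)$.

Conversely, take an admissible triple in (2). By $(*)$, there is $P_0$ with $v_0^\dagger P_0v_0$ arbitrarily close to $\alpha q$ and $\Lambda_l^*(P_0/\alpha)\le\ell_w(q)+\epsilon$. Attach a nearly optimal scalar chain in the direction $P_0^{1/2}v_0$, and typical links in the orthogonal directions. The result has type $(0,l)$, satisfies $z(J)<z$, and has action at most the cost of the triple plus $C\epsilon$.

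Thus $\inf\{S_c(J):z(J)<z\}=\Psi(z)$ for every $c$. The limit now follows from Theorem 1(b).

For $z<z_*$, restricting (2) to $w=0$ gives $\Psi_0$. Indeed, moving $(q,t)$ towards $(1,t_*)$ does not increase the cost and eventually makes the constraint an equality. In the other direction, a slight increase of $t$ makes an equality strict. Adjusting $t$ also shows that $\Psi_0$ is continuous. It is positive on $(0,z_*)$ and tends to $0$ at $z_*$.

**Part (ii).** Let $Y=\sum w_j\xi_j$, and let $\phi_\xi,\phi_Y$ be the characteristic functions. For $\theta\ge0$ and a suitably scaled Gaussian $g'$,

$$\mathbb Ee^{-\theta|\xi_0+Y|^2}=\mathbb E\big[\phi_\xi(\sqrt\theta g')\,\phi_Y(\sqrt\theta g')\big].\tag{14}$$

If $\phi_\xi\ge0$, this is at most $\mathbb Ee^{-\theta|\xi|^2}$. Hence $\ell_w(q)\ge\ell_0(\min(q,1))$, and $w=0$ is optimal.

**Part (i).** We have $\Re\phi_Y\le1$ and $|\phi_Y(x)-1|\le|x|^2\|w\|^2$. So (14) exceeds $\mathbb Ee^{-\theta|\xi|^2}$ by at most

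$$\theta\|w\|^2\,\mathbb E\big[|g'|^2|\phi_\xi(\sqrt\theta g')-1|\big]=o(\theta)\|w\|^2.$$

Hence there is $\theta_0>0$ such that the logarithm of (14) is at most $\Lambda_1(-\theta)+\theta\|w\|^2/(\alpha\rho)$ for all $w$ and all $\theta\le\theta_0$.

Put $x=q+\|w\|^2/(\alpha\rho)$. By the minimax theorem,

$$\ell_w(q)\ge\sup_{0\le\theta\le\theta_0}\{-\theta x-\Lambda_1(-\theta)\}=\ell_0(q')+\theta_0\delta,\qquad\delta=(q'-x)_+,$$

for some $q'\in[0,1]$.

If $(w,q,t)$ is admissible and has small cost, then $q'$ is near $1$, $\delta$ is small, and $t$ is near $t_*$. Define $t'$ by $1+\rho t'=(1+\rho t)q'/(q'-\delta)$. Then $(0,q',t')$ is admissible and $t'-t=O(\delta)$. Since $F'(t_*)=0$, we have $\frac\beta2(F(t')-F(t))\le\alpha\theta_0\delta$. So the new triple costs no more than the old one, which proves (i).

**Part (iii).** If $|\xi|=1$, formula (3) becomes

$$\Psi_0(z)=\frac\beta2F\Big(\frac{\alpha-z}{\rho z}\Big),\tag{15}$$

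which is analytic on $(0,z_*)$.

For random signs, the choice $w=(1)$, $q=0$, $t=t_*$ gives $\Psi(2/\rho)\le\alpha\ln2$. It describes two users whose signatures agree up to sign. On the other hand, $F(1/\rho)\ge0$ and (15) give $\Psi_0(2/\rho)\ge\frac12(\alpha-1)\ln\rho-O(1)$.

For large $\rho$ we have $2/\rho<\alpha-1<z_*$. So $\Psi$ agrees with the analytic function $\Psi_0$ near $z_*$, but not on all of $(0,z_*)$. ∎

For Gaussian entries, part (ii) and (13) give $\Psi=\frac\beta2E_0$ on $(0,z_*)$, in agreement with [1].

### 4.3 Proof of Theorem 3

Suppose all links after the first are typical. Schur complements show that the first diagonal block of $(I+\rho J^\dagger J)^{-1}$ is

$$\Big[I+\rho z_*P_0/\alpha+\rho A_0^\dagger(I+\rho t_*Q_0)^{-1}A_0\Big]^{-1}.\tag{16}$$

When $P_0=\alpha I$ and $Q_0=I$, the action $S_0$ vanishes, and (16) gives (4) with $\nu=\mu_{A_0}$. Such $\nu$ are dense, so (4) implies $I_0(\mu)=0$.

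Conversely, suppose $S_0(J)$ is small. Then all links after the first are uniformly close to typical in operator norm.

Expanding the characteristic function of $\zeta v$ gives $\mathbb Ee^{-\theta|\zeta v|^2}=1-\theta+o(\theta)$, uniformly over unit vectors $v$ of any length. Testing $\Lambda_l^*$ and $\Lambda_k^*$ with $-\theta vv^\dagger$ then shows $P_0\ge(\alpha-o(1))I$ and $Q_0\ge(1-o(1))I$ as $S_0(J)\to0$.

After a small change of $J$ in operator norm, its later links are typical, $P_0=\alpha I+A'^\dagger A'$ and $Q_0=I+A''A''^\dagger$. By (16), this chain has the same measure as the chain with first link

$$\left(\begin{pmatrix}A_0&A''\\A'&0\end{pmatrix},\ \alpha I,\ I\right)$$

and typical later links. That measure satisfies (4). The measures satisfying (4) form a closed set, by compactness in $\nu$. ∎

## 5. Conclusion

For regular tails, matrix elements of the Wishart resolvent obey an LDP with speed $N$ under a second moment assumption alone. The law of the entries enters only through finite sample covariance matrices and one tail constant. Outage does not depend on that constant, so its exponent is determined for every standard law, outside at most countably many thresholds.

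The outage formula separates two mechanisms. Near the typical SINR, only the norm of the user's own channel is sensitive to the fading law. Deeper in the tail, individual interferers may align with that channel. This never changes the exponent for Gaussian scale mixtures. For binary signatures with $\alpha>1$ and large $\rho$, it produces a phase transition that is absent from the Gaussian exponent of [1].

The rate function $I_c$ remains variational in general. We have not treated the zero-forcing receiver, whose matrix element is not a continuous function of $\mu_H$.
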